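# Computing the Exact Value of Label-skewed Federated Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive mechanisms for federated learning (FL) can pay agents to move their label distributions toward a reference distribution. What this effort is worth has been unclear for two reasons: 1) the learner's payoff is derived from an upper bound for one algorithm; 2) known lower bounds reduce the federation to one similarity parameter, so they do not show what an individual agent adds. We determine the value of a federation exactly, for quadratic class losses and linear-span methods that use one reference-gradient phase and one local phase per round. For every profile of label distributions, condition number and number of local steps, the minimax relative error after $T$ rounds equals $\operatorname{sech}^2(TV)$, where $V$ is computed by a semidefinite program. The value $V$ is subadditive in the set of agents. With two labels, distinct distributions, unlimited local training and no bound on the condition number, it is additive and explicit. The optimal error is then governed by the *product* of the agents' non-iid degrees. With $I$ labels and small skew $\varepsilon$, a generic federation of $N$ agents contracts the error at order $\varepsilon^m$ per round, where $m$ is the least integer with $\binom{m+I-1}{I-1}>N$.

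## 1 Introduction

Agents in FL usually hold the labels in different proportions, and this slows training [Zhao et al., 2018]. Pang et al. [2025] treat the imbalance as something the learner can pay to reduce. They measure agent $k$ by its non-iid degree $\delta_k$, the total variation distance between its label distribution and a reference. They bound the drift of FedAvg by a weighted sum of the $\delta_k^2$ and build the learner's payoff from that sum.

To run such a mechanism, the learner needs the agents' label proportions. It can then use them in training as well, so the worth of the agents' effort should be measured by the best method available to it. This leads to the following question: *Given the agents' label distributions, exactly how fast can the learner converge, and how much of that speed is due to each agent?*

The answer looks quite different from a sum of squares. Take two balanced labels and agents with distinct distributions. With unlimited local training and no bound on the condition number, the optimal relative error after $T$ rounds is

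$$
\operatorname{sech}^2\Big(T\sum_{k=1}^N\operatorname{arccosh}\frac1{2\delta_k}\Big)\ \in\ \Big[\prod_k\delta_k^{2T},\ 4\prod_k(2\delta_k)^{2T}\Big].\tag{1}
$$

Thus $N$ agents with comparable values save a factor of order $N$ in rounds, even without gradient noise to average out and even if all lean toward the same label. We make three contributions.

- We find the exact minimax error for every label profile and every budget of local steps and rounds, together with an optimal method (Theorem 1).
- We prove that the value of a coalition is subadditive and identify its limit under unlimited local training (Theorem 2). We compute this limit in closed form for collinear skew (Theorem 3), and to leading order for small skew in arbitrary directions (Theorem 4).
- For two labels, we derive a payment that equals each agent's marginal contribution and involves no peer (Corollary 5).

## 2 Related Work

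**Contribution evaluation.** Blum et al. [2021] and Karimireddy et al. [2022] study incentives to contribute samples, and Pang et al. [2025] study incentives to reduce label skew. Listo Zec et al. [2024] let the server use known label proportions to choose convex aggregation weights, which can make a single gradient step unbiased. These works do not determine the best convergence rate that a given label profile permits.

**Optimization under similarity.** If local Hessians differ by at most $\beta$ and the losses are $\mu$-strongly convex, span methods need $\Omega(\sqrt{\beta/\mu}\log(1/\epsilon))$ rounds when $\beta\gg\mu$ [Arjevani and Shamir, 2015]. This order is attainable [Zhang and Xiao, 2015; Kovalev et al., 2022], and Wang [2026] gives bounds under capped participation that match up to constants at high accuracy and large $\beta/\mu$. These results are worst cases over all federations with a given $\beta$. On quadratics, DANE and GIANT average the local inverse Hessians [Shamir et al., 2014; Wang et al., 2018]. Remark 3 shows that such averaging cannot reach (1) in general. Exact Chebyshev bounds are classical for one machine [Nemirovsky, 1992]. To our knowledge, Theorem 1 is the first exact counterpart for an arbitrary federation with local steps.

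**Tools.** Zahm and Nouy [2016] precondition parametric equations by linear combinations of sampled inverses. We prove that a preconditioner of this kind is minimax optimal among all methods in our model. The rational function behind Theorem 3 is the classical Chebyshev–Markov fraction [Achieser, 1956], and related Blaschke products appear in rational Krylov bounds [Beckermann and Reichel, 2009]. Our lower bound combines the chain idea of Arjevani and Shamir with the cascading of matched two-ports from filter design [Zobel, 1923]. We also use Følner averaging [Følner, 1955] and the Gram matrix technique of Drori and Teboulle [2014].

## 3 Problem Formulation

### 3.1 Preliminaries

**The label-skew model.** There are $I\ge2$ labels, with class losses $f_1,\dots,f_I$. A label distribution $p$ defines the objective $F_p=\sum_ip(i)f_i$. Agent $k\in[N]$ has distribution $p_k$. The learner minimizes $F_q$, where the reference $q$ has positive entries. It knows $q$ and all $p_k$.

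**Assumption 1** (Quadratic class losses). Fix $0<\mu<L$. Each class loss has the form $f_i(w)=\frac12w^\top H_iw-b_i^\top w$, with $\mu\,\mathrm{Id}\preceq H_i\preceq L\,\mathrm{Id}$. The dimension is finite and arbitrary.

We call such Hessians *admissible* and write $H(p)=\sum_ip(i)H_i$. Ridge classification on fixed features is an example.

**Quantifying the non-iid degree.** Besides $\delta_k=\frac12\|p_k-q\|_1$, we use the Hilbert projective distance $d_k$ and a transform of it:

$$
d_k=\log\frac{\max_ip_k(i)/q(i)}{\min_ip_k(i)/q(i)},\qquad v_k=\log\coth\frac{d_k}4 .
$$

An agent with $p_k=q$ has $v_k=\infty$, and an agent that misses a label has $v_k=0$. For $q=(\frac12,\frac12)$ we have $e^{d_k}=\frac{1+2\delta_k}{1-2\delta_k}$, so $\cosh v_k=\frac1{2\delta_k}$ and $\delta_k\le e^{-v_k}\le2\delta_k$.

### 3.2 Minimax Formulation

As in DANE and GIANT, a round has two phases. First the learner obtains gradients of $F_q$. Then each agent takes $E\ge0$ gradient steps on its own objective and uploads the results. All linear combinations are allowed.

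**Definition 1** (Reachable models). For a subspace $U$, let $\mathcal G_p(U)=U+\operatorname{span}\{\nabla F_p(w):w\in U\}$. For a nonempty coalition $S\subseteq[N]$, set $W_0=\{0\}$ and

$$
W_t=\sum_{k\in S}\mathcal G_{p_k}^{\,E}\big(\mathcal G_q(W_{t-1})+\mathbb R\nabla F_{p_k}(0)\big),
$$

where the exponent denotes iteration. A $T$-round method outputs a point of $W_T$.

If $q$ is in the affine hull of the agents' distributions, the first phase is one aggregation of their gradients. In that case our results also determine the number of single-phase communications within a factor of two. Otherwise the first phase uses the learner's validation loss.

**Problem 1** (*Optimal error*). With $F_q^*=\min F_q$, determine

$$
\mathrm{Err}(S,E,T)=\sup\ \min_{w\in W_T}\frac{F_q(w)-F_q^*}{F_q(0)-F_q^*},
$$

where the supremum is over losses that satisfy Assumption 1 and $F_q(0)>F_q^*$.

**Problem 2** (*Attribution*). Determine how this quantity depends on each agent.

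## 4 Preparation: Exact Convergence Analysis of FL

We first show that every coalition can be summarized by one number. All proofs are in Appendix A.

### 4.1 The Minimax Error

Let

$$
\mathcal V(\kappa)=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \mathcal V(1)=\infty,\quad\mathcal V(\infty)=0.
$$

**Definition 2** (Value of a coalition). Let $\kappa_E(S)$ be the infimum of all $\Lambda$ for which there are real polynomials $\phi_k$ of degree at most $E$ with

$$
H(q)^{-1}\preceq\sum_{k\in S}\phi_k\big(H(p_k)\big)\preceq\Lambda\,H(q)^{-1}\tag{2}
$$

for all admissible Hessians. The *value* of $S$ is $V_E(S)=\mathcal V(\kappa_E(S))$.

**Theorem 1** (Exact minimax error). *The infimum in Definition 2 is attained, and $1<\kappa_E(S)\le L/\mu$. For all $S$, $E\ge0$ and $T\ge1$,*

$$
\boxed{\ \mathrm{Err}(S,E,T)=\operatorname{sech}^2\big(T\,V_E(S)\big).\ }
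$$

*With $\kappa=\kappa_E(S)$ and optimal polynomials $\phi_k$, this error is achieved by $w_0=0$ and*

$$
w_t=w_{t-1}-\frac1{\tau_t}\sum_{k\in S}\phi_k\big(H(p_k)\big)\nabla F_q(w_{t-1}),\qquad
\tau_t=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{(2t-1)\pi}{2T}.\tag{3}
$$

Method (3) uses one reference gradient per round, and each agent uploads one vector in the local phase. Its coefficients do not depend on the losses. The lower bound holds even for methods that keep every vector and choose their coefficients with full knowledge of the losses.

**Example 1** (One label per agent). Suppose that each label is the only label of one agent, and that some set of labels has $q$-mass $\frac12$. Then $\kappa_E=(L+\mu)^2/(4L\mu)$ for every $E\ge1$. Local steps after the first give no improvement at all.

**Remark 1** (Computation and scope). The number $\kappa_E(S)$ is the value of a semidefinite program with $2(I+1)$ matrix variables of order $|S|E+2$. The equality in Theorem 1 relies only on admissibility being preserved by direct sums and by restriction of quadratic forms to subspaces. It therefore remains true if we add the similarity constraints $\|H_i-H_j\|\le\beta$ of Arjevani and Shamir [2015].

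**Remark 2** (Non-quadratic losses). The lower bound applies to any larger class of losses. For $C^2$ class losses with admissible Hessians, a momentum version of (3) converges locally with root-convergence factor at most $e^{-V_E(S)}$. It uses $E$ Hessian-vector products per agent and round.

### 4.2 Coalitions and Unlimited Local Training

An agent that trains to convergence can apply $H(p_k)^{-1}$. Let $\kappa_*(S)\in[1,\infty]$ be the infimum of all $\Lambda$ for which there are real weights $a_k$ with

$$
H(q)^{-1}\preceq\sum_{k\in S}a_kH(p_k)^{-1}\preceq\Lambda\,H(q)^{-1}\tag{4}
$$

for all positive definite class Hessians. Put $V_*(S)=\mathcal V(\kappa_*(S))$. This number depends only on the label distributions.

**Theorem 2** (Structure of the value). *The set functions $V_E$ and $V_*$ are monotone and subadditive. For all $\mu$ and $L$ we have $\lim_{E\to\infty}V_E(S)\ge V_*(S)$, and*

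$$
\lim_{L/\mu\to\infty}\ \lim_{E\to\infty}V_E(S)=V_*(S).
$$

Hence $V_*$ is the best rate that can be guaranteed independently of the condition number. No local computation in our model improves on a signed combination of local solves.

## 5 Value Characterization

We now turn to Problem 2.

### 5.1 Collinear Skew

**Theorem 3** (Product formula). *For every coalition,*

$$
\max_{k\in S}v_k\ \le\ V_*(S)\ \le\ \sum_{k\in S}v_k .
$$

*The right inequality is an equality whenever the $p_k$ are distinct and lie on one line through $q$. In particular, it is an equality for distinct distributions on two labels. With three labels, the left inequality can be an equality for any prescribed distances $d_k\in(0,\infty)$.*

In the collinear case the contraction per round is $e^{-V_*}=\prod_k\tanh(d_k/4)$. Theorems 1–3 together give (1). They also show that, in this limit, an agent that misses a label adds nothing to any coalition.

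**Remark 3** (Negative weights are needed). Let $q=(\frac12,\frac12)$. If all $a_k\ge0$ in (4), then $\mathcal V(\Lambda)\le2\max_kv_k$. Averaging local inverses thus extracts at most the value of two best agents, however large the federation is.

### 5.2 Many Labels

With more labels, the value depends on the algebraic position of the distributions. Let $\mathbb H=\{\nu\in\mathbb R^I:\sum_i\nu(i)=0\}$.

**Theorem 4** (Small skew). *Fix nonzero $\nu_1,\dots,\nu_N\in\mathbb H$ and let $p_k=q+\varepsilon\nu_k$. Let $m$ be the least degree of a polynomial on $\mathbb H$ that vanishes at every $\nu_k$ but not at $0$. Then, as $\varepsilon\downarrow0$,*

$$
V_*([N])=m\log(1/\varepsilon)+O(1).
$$

*For generic directions, $m$ is the least integer with $\binom{m+I-1}{I-1}>N$.*

With ten labels, generic federations of 1–9, 10–54 and 55–219 agents have $m=1$, $2$ and $3$, respectively.

**Example 2** (Majority classes). Let $\nu_k=\mathbf e_k-q$, where $\mathbf e_k$ is the point mass on label $k$. This is a symmetric version of the majority–minority partition of Pang et al. [2025].

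- If no agent favors label $i$, the polynomial $q(i)+\nu(i)$ shows that $m=1$.
- If all $I$ agents are present, then $\sum_kq(k)\nu_k=0$ excludes degree one, and $1-\sum_i(q(i)+\nu(i))^2$ shows that $m=2$.

So the first and the last agent to join each add $\log(1/\varepsilon)+O(1)$, while the others add $O(1)$. For $I\ge3$ and small $\varepsilon$, the value is not submodular.

### 5.3 Payment Design

Let effort $e_k$ produce a distribution $p_k(e_k)\ne q$ at cost $\mathrm{Cost}_k(e_k)$. Suppose that the learner values a unit of convergence speed at $Q>0$. Welfare is then $QV_*([N])-\sum_k\mathrm{Cost}_k(e_k)$.

**Corollary 5** (Payments without peers). *Let $I=2$ and pay agent $k$ the amount $Qv_k(e_k)$. Suppose that $e_k^*$ maximizes $Qv_k(e_k)-\mathrm{Cost}_k(e_k)$ and that the distributions $p_k(e_k^*)$ are distinct. Then each $e_k^*$ is a dominant strategy, and $\mathbf e^*$ maximizes welfare. Each payment equals the agent's marginal contribution to every coalition, and the payments sum to $QV_*([N])$.*

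Paying marginal contributions is classical [Groves, 1973]. Theorem 3 is what makes them explicit and independent of the other agents.

## 6 Numerical Examples

The table evaluates (1) for $q=(\frac12,\frac12)$. The entries are values of the formula, not simulations.

| Agents' shares of label 1 | Mean of $\delta_k^2$ | $V_*$ | Error after one round |
|---|---|---|---|
| 0.6 | 0.010 | 2.29 | $4.0\times10^{-2}$ |
| 0.3, 0.7 | 0.040 | 3.13 | $7.6\times10^{-3}$ |
| 0.6, 0.8 | 0.050 | 3.39 | $4.5\times10^{-3}$ |
| 0.6, 0.7, 0.8, 0.9 | 0.075 | 5.65 | $4.9\times10^{-5}$ |

The mean squared degree ranks these four federations in the reverse order of their optimal errors. Rows two and three have the same total skew, and the uneven allocation is better. This reflects the strict convexity of $\operatorname{arccosh}\frac1{2\delta}$ for $\delta<1/\sqrt8$: its second derivative is $(1-8\delta^2)\delta^{-2}(1-4\delta^2)^{-3/2}$.

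## 7 Conclusion

We computed the exact convergence speed that a label-skewed federation offers to a learner who knows its label proportions. For two labels, the agents' contraction factors multiply. For more labels, the gain at small skew is set by a polynomial interpolation condition.

The results concern span methods, exact gradients and exactly shared class losses. Agents train on their own objectives, so reweighting an agent's loss counts as changing its $p_k$. A duplicate agent adds nothing, and the optimal weights become large as two distributions approach each other. The value of a federation under noise remains open, as does its global value for non-quadratic losses.

# Appendix

## A Omitted Proofs

### A.1 Notation

A *rooted tuple* $A=(A_1,\dots,A_I;c)$ consists of positive definite matrices of a common order and a vector $c$. It is admissible if its matrices are. Put

$$
A(p)=\sum_ip(i)A_i,\qquad u(A)=c^\top A(q)^{-1}c .
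$$

Direct sums are taken in each matrix and in the vector. A pair $(A,A')$ is *hidden from agent $k$* if

$$
c^\top A(p_k)^sc=c'^\top A'(p_k)^sc'\qquad\text{for }0\le s\le E .
$$

The case $s=0$ says that $\|c\|=\|c'\|$. Pairs are always assumed to have nonzero vectors.

### A.2 Proof of Theorem 1

We use two lemmas, which are proved in the next two subsections.

**Lemma 6** (Duality).

(a) *$\kappa_E(S)$ is the supremum of $u(A)/u(A')$ over admissible pairs hidden from all agents in $S$.*

(b) *$\kappa_*(S)$ is the supremum of $u(A)/u(A')$ over pairs with $c^\top A(p_k)^{-1}c=c'^\top A'(p_k)^{-1}c'$ for all $k\in S$.*

*In both cases the defining infimum is attained when it is finite.*

**Lemma 7** (Cascade). *Let $(A^j,A'^j)$, $1\le j\le n$, be admissible pairs with $\|c_j\|=\|c_j'\|$ and $u_j:=u(A^j)>u_j':=u(A'^j)$. Put $\gamma_j=\mathcal V(u_j/u_j')$. Suppose that $\{1,\dots,n\}$ splits into $T$ consecutive intervals, each of which contains, for every $k\in S$, a pair hidden from $k$. Then*

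$$
\mathrm{Err}(S,E,T)\ge\operatorname{sech}^2(\gamma_1+\dots+\gamma_n).
$$

*Proof of Theorem 1.* Constant polynomials with sum $1/\mu$ show that $\kappa\le L/\mu$. By Lemma 6 the infimum is attained. If $\kappa=1$, the scalar Hessians $H_i=h$ would give $\sum_k\phi_k(h)=1/h$ on $[\mu,L]$, which is impossible.

For the upper bound, note that $H(p_k)v=\nabla F_{p_k}(v)-\nabla F_{p_k}(0)$. Hence the iterates of (3) satisfy $w_t\in W_t$. Let $M=\sum_k\phi_k(H(p_k))$ and let $w^*$ minimize $F_q$. Then

$$
w_T-w^*=\prod_{t=1}^T\big(\mathrm{Id}-\tau_t^{-1}MH(q)\big)(w_0-w^*).
$$

The operator $MH(q)$ is self-adjoint for the $H(q)$ inner product, and by (2) its spectrum lies in $[1,\kappa]$. The $\tau_t$ are the Chebyshev nodes of that interval. On it,

$$
\Big|\prod_t(1-x/\tau_t)\Big|\le\operatorname{sech}\Big(T\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}\Big).
$$

Since $F_q(w)-F_q^*=\frac12\|w-w^*\|_{H(q)}^2$, the upper bound follows.

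For the lower bound, Lemma 6(a) gives a pair hidden from all of $S$ whose ratio $u/u'$ is arbitrarily close to $\kappa$. Apply Lemma 7 to $T$ copies of this pair. ∎

### A.3 Proof of Lemma 6

In case (a), consider admissible tuples and let $\mathbf m(A)=(c^\top A(p_k)^sc)_{k\in S,\,0\le s\le E}$. In case (b), consider all rooted tuples and let $\mathbf m(A)=(c^\top A(p_k)^{-1}c)_{k\in S}$. Conditions (2) and (4) both say that some linear functional $\lambda$ satisfies

$$
u(A)\le\lambda(\mathbf m(A))\le\Lambda\,u(A)\qquad\text{for all }A.\tag{5}
$$

Let $\kappa'$ be the supremum in the lemma. If $\mathbf m(A)=\mathbf m(A')$, then (5) gives $u(A)\le\Lambda u(A')$. So every feasible $\Lambda$ is at least $\kappa'$.

Conversely, suppose that $\kappa'<\infty$. The set of points $(\mathbf m(A),u(A))$ is a convex cone, because direct sums add these points and scaling $c$ scales them. Let $K$ be its projection to the $\mathbf m$ coordinates. For $x\in K$, let $u_+(x)$ and $u_-(x)$ be the supremum and infimum of $u(A)$ subject to $\mathbf m(A)=x$. Then $u_+$ is concave, $u_-$ is convex, and

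$$
0\le u_+\le\kappa'u_-<\infty .
$$

Both functions vanish at $0$, since $\mathbf m(A)=0$ forces $c=0$.

If a finite concave function lies below a finite convex function on a nonempty convex subset of a finite-dimensional space, then an affine function lies between them. This follows from Fenchel's duality theorem [Rockafellar, 1970, Theorem 31.1]. Apply it to $u_+\le\kappa'u_-$. The affine function vanishes at $0$, so it is linear, and it satisfies (5) with $\Lambda=\kappa'$. ∎

### A.4 Proof of Lemma 7

**The instance.** Let $D_i=\bigoplus_{j=1}^n(A_i^j\oplus A_i'^j)$ and $D(p)=\sum_ip(i)D_i$. We call the $j$-th summand *block $j$*. Define two vectors supported in block $j$:

$$
\ell_j=\sigma_j(c_j,c_j'),\qquad r_j=\sigma_j(c_j,-c_j'),\qquad\sigma_j=(4u_ju_j')^{-1/4}.
$$

Since $\|c_j\|=\|c'_j\|$, these $2n$ vectors are mutually orthogonal. So are the vectors $y_j=r_j-\ell_{j+1}$ for $1\le j<n$.

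Let $\mathcal X$ be the orthogonal complement of the $y_j$, and let $\Pi$ be the orthogonal projection onto it. Note that $\ell_1\in\mathcal X$. On the Euclidean space $\mathcal X$, define

$$
f_i(w)=\tfrac12w^\top D_iw-\langle\ell_1,w\rangle .
$$

These losses satisfy Assumption 1, and $\nabla F_p(w)=\Pi D(p)w-\ell_1$.

**Progress in one round.** Set $U_0=\{0\}$ and

$$
\begin{aligned}
U_j&=\{w\in\mathcal X:\ w\text{ vanishes after block }j,\ \langle r_j,w\rangle=0\}, &&1\le j\le n,\\
U_j^+&=\{w\in\mathcal X:\ w\text{ vanishes after block }j+1,\ \text{and its block }j+1\text{ lies in }\mathbb R\ell_{j+1}\},&&0\le j<n.
\end{aligned}
$$

Then $U_j\subseteq U_j^+\subseteq U_{j+1}$ and $U_0^+=\mathbb R\ell_1$.

*Claim 1: $\mathcal G_q(U_j)\subseteq U_j^+$ for $j<n$.* If $w\in U_j$, then $D(q)w$ vanishes after block $j$. Applying $\Pi$ subtracts multiples of $y_1,\dots,y_j$ only. Beyond block $j$, this contributes only a multiple of $\ell_{j+1}$. Since also $\ell_1\in U_j^+$, the claim follows.

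*Claim 2: if pair $j$ is hidden from $k$, then $\mathcal G_{p_k}^E(U_{j-1}^+)\subseteq U_j$.* For every polynomial $\pi$ of degree at most $E$,

$$
\langle r_j,\pi(D(p_k))\ell_j\rangle=\sigma_j^2\Big(c_j^\top\pi(A^j(p_k))c_j-c_j'^\top\pi(A'^j(p_k))c_j'\Big)=0.\tag{6}
$$

Let $Z_s$ consist of those $w\in\mathcal X$ that vanish after block $j$ and whose block $j$ equals $\pi(D(p_k))\ell_j$ for some $\pi$ of degree at most $s$. Then $Z_0=U_{j-1}^+$, and $Z_E\subseteq U_j$ by (6).

Let $s<E$ and $w\in Z_s$. The vector $D(p_k)w$ vanishes after block $j$, and its block $j$ has the same form with degree at most $s+1$. By (6), it is orthogonal to every $y_{j'}$ with $j'\ge j$. Thus $\Pi$ subtracts multiples of $y_1,\dots,y_{j-1}$ only, which changes block $j$ by a multiple of $\ell_j$. Since $\ell_1\in Z_0$, we get $\mathcal G_{p_k}(Z_s)\subseteq Z_{s+1}$. This proves the claim.

Let $0=j_0<\dots<j_T=n$ be the endpoints of the intervals, and suppose that $W_{t-1}\subseteq U_{j_{t-1}}$. By Claim 1, the local phase of round $t$ starts inside $U_{j_{t-1}}^+$. Agent $k$ has a hidden pair $j$ with $j_{t-1}<j\le j_t$. Since $U_{j_{t-1}}^+\subseteq U_{j-1}^+$, Claim 2 keeps this agent inside $U_j\subseteq U_{j_t}$. By induction, $W_T\subseteq U_n$.

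**The remaining error.** For $w\in\mathcal X$, put $x_0=\langle\ell_1,w\rangle$ and $x_j=\langle r_j,w\rangle$. Membership in $\mathcal X$ means that $\langle\ell_j,w\rangle=x_{j-1}$ for all $j$. Once $x_0,\dots,x_n$ are fixed, the blocks are independent, and block $j$, written $(z,z')$, is constrained only by

$$
\langle c_j,z\rangle=\frac{x_{j-1}+x_j}{2\sigma_j},\qquad\langle c_j',z'\rangle=\frac{x_{j-1}-x_j}{2\sigma_j}.
$$

The minimum of $z^\top A(q)z$ subject to $\langle c,z\rangle=a$ is $a^2/u(A)$. Hence the least contribution of block $j$ to $w^\top D(q)w$ is

$$
\frac1{4\sigma_j^2}\Big(\frac{(x_{j-1}+x_j)^2}{u_j}+\frac{(x_{j-1}-x_j)^2}{u_j'}\Big)=\mathcal E_{\gamma_j}(x_{j-1},x_j),
$$

where

$$
\mathcal E_\gamma(x,x')=\frac{(x^2+x'^2)\cosh\gamma-2xx'}{\sinh\gamma}.
$$

Here we used $\cosh\gamma_j=\frac{u_j+u_j'}{u_j-u_j'}$ and $\sinh\gamma_j=\frac{2\sqrt{u_ju_j'}}{u_j-u_j'}$.

The number $\mathcal E_\gamma(x,x')$ is the minimum of $\int_0^\gamma(\dot g^2+g^2)$ over paths $g$ from $x$ to $x'$, as one sees by solving $\ddot g=g$. Concatenating paths shows that minimizing the sum of the block contributions over $x_1,\dots,x_{n-1}$ gives $\mathcal E_\Gamma(x_0,x_n)$, with $\Gamma=\sum_j\gamma_j$.

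It remains to minimize $\frac12\mathcal E_\Gamma(x_0,x_n)-x_0$. The free minimum is $F_q^*=-\frac12\coth\Gamma$. Every point of $U_n$ has $x_n=0$, and under this constraint the minimum is $-\frac12\tanh\Gamma$. Since $F_q(0)=0$, the relative error on $W_T$ is at least $1-\tanh^2\Gamma=\operatorname{sech}^2\Gamma$. ∎

### A.5 Proof of Theorem 2

Lemma 6(b) gives pairs that agree on one quantity per agent. The next lemma, proved in A.6, makes them agree on all moments.

**Lemma 8** (Matching spectra). *Suppose that $c^\top A(p_k)^{-1}c=c'^\top A'(p_k)^{-1}c'$ for all $k\in S$. Then there are pairs $(\tilde A,\tilde A')$, each hidden from all of $S$ for every $E$, with $u(\tilde A)$ and $u(\tilde A')$ arbitrarily close to $u(A)$ and $u(A')$.*

*Proof of Theorem 2.* Monotonicity in $S$ follows by giving new agents zero coefficients.

For subadditivity, take nearly optimal pairs for $S$ and for $S'$ from Lemma 6(a). Each agent of $S\cup S'$ has one of the two pairs hidden from it. Lemma 7 with $n=2$ and $T=1$ gives

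$$
\mathrm{Err}(S\cup S',E,1)\ge\operatorname{sech}^2\big(V_E(S)+V_E(S')\big).
$$

By Theorem 1, $V_E(S\cup S')\le V_E(S)+V_E(S')$.

By scaling, $\kappa_E$ depends on $\mu$ and $L$ only through $L/\mu$. It is nondecreasing in this ratio and nonincreasing in $E$, so the limits exist.

Suppose that $\kappa_*<\infty$, and let $a$ be optimal in (4). Chebyshev approximation gives a polynomial $\phi$ of degree $E$ with

$$
|1-x\phi(x)|\le\epsilon_E:=2\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^{E+1}\quad\text{on }[\mu,L].
$$

Replacing each inverse by $\phi$ changes the middle term of (4) by at most $\|a\|_1\epsilon_E/\mu$ in norm. Also $\mathrm{Id}\preceq LH(q)^{-1}$. With $\eta=\|a\|_1\epsilon_EL/\mu$, we obtain $\kappa_E\le(\kappa_*+\eta)/(1-\eta)$ whenever $\eta<1$. Hence $\lim_E\kappa_E\le\kappa_*$, which also holds trivially if $\kappa_*=\infty$.

Conversely, let $r<\kappa_*$. Lemmas 6(b) and 8 give one pair with ratio above $r$ that is hidden from $S$ for every $E$. Its matrices are positive definite, so after a common rescaling it is admissible for all large $L/\mu$. For such $L/\mu$, Lemma 6(a) gives $\kappa_E>r$ for every $E$. This proves the double limit. Subadditivity of $V_*$ follows by passing to the limit. ∎

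### A.6 Proof of Lemma 8

We may assume that the $p_k$, $k\in S$, are distinct. Let $\mathcal R$ be the commutative ring of finitely supported signed measures on $\mathbb R$ under convolution. Total mass is a ring homomorphism $\mathcal R\to\mathbb R$. We write $\|\cdot\|$ for the total variation norm.

**Spectral measures.** For a rooted tuple $B$ with vector $c$, let $(\lambda_j,z_j)$ be orthonormal eigenpairs of $B(p_k)$. Define

$$
\omega_k(B)=\sum_j\frac{\langle c,z_j\rangle^2}{\lambda_j}\,[\log\lambda_j]\ \in\mathcal R,
$$

where $[y]$ is the unit mass at $y$. Its mass is $c^\top B(p_k)^{-1}c$, and it determines every moment $c^\top B(p_k)^sc$. Both $\omega_k$ and $u$ are additive under direct sums.

For a nonnegative $\psi=\sum_y\psi_y[y]$, put

$$
\psi\cdot B=\bigoplus_y\big(e^yB_1,\dots,e^yB_I;\ \sqrt{\psi_ye^y}\,c\big).
$$

Then $\omega_k(\psi\cdot B)=\psi*\omega_k(B)$ and $u(\psi\cdot B)=\operatorname{mass}(\psi)\,u(B)$.

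**An exact correction.** The functions $h\mapsto1/\langle p_k,h\rangle$ are linearly independent on the positive orthant, because they are rational functions with distinct polar hyperplanes. So there are positive vectors $h^l$, $l\in S$, for which the matrix $(1/\langle p_k,h^l\rangle)_{k,l}$ has determinant $\theta\ne0$.

Let $B^l$ be the one-dimensional tuple $(h^l;1)$. Over $\mathcal R$, form the matrix $\Omega=(\omega_k(B^l))_{k,l}$ and the vector $\zeta_k=\omega_k(A)-\omega_k(A')$. Put

$$
\Delta=\theta^{-1}\det\Omega,\qquad\xi=\theta^{-1}\operatorname{adj}(\Omega)\,\zeta .
$$

Cramer's rule gives

$$
\Delta*\zeta_k=\sum_l\xi_l*\omega_k(B^l)\qquad(k\in S).\tag{7}
$$

The measure $\Delta$ has mass one. Each $\zeta_k$ has mass zero by hypothesis, so each $\xi_l$ has mass zero.

**Making the correction small.** Let $Y$ be a finite set that contains the supports of $\Delta$ and all $\xi_l$. Let $\psi_n$ be the convolution, over $y\in Y$, of the probability measures $\frac1n\sum_{j=0}^{n-1}[jy]$. Telescoping gives $\|\psi_n*[y]-\psi_n\|\le2/n$ for $y\in Y$. Therefore $\alpha=\psi_n*\Delta$ and $\beta_l=\psi_n*\xi_l$ satisfy

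$$
\|\alpha-\psi_n\|=O(1/n),\qquad\|\beta_l\|=O(1/n).
$$

Split these measures into positive and negative parts, and set

$$
\tilde A=\alpha^+\!\cdot A\ \oplus\ \alpha^-\!\cdot A'\ \oplus\ \bigoplus_l\beta_l^-\!\cdot B^l,\qquad
\tilde A'=\alpha^+\!\cdot A'\ \oplus\ \alpha^-\!\cdot A\ \oplus\ \bigoplus_l\beta_l^+\!\cdot B^l .
$$

Convolving (7) with $\psi_n$ gives

$$
\omega_k(\tilde A)-\omega_k(\tilde A')=\alpha*\zeta_k-\sum_l\beta_l*\omega_k(B^l)=0 .
$$

So the pair is hidden from $S$ for every $E$. As $n\to\infty$, the mass of $\alpha^+$ tends to one, and the masses of $\alpha^-$ and $\beta_l^\pm$ tend to zero. Hence $u(\tilde A)\to u(A)$ and $u(\tilde A')\to u(A')$. ∎

### A.7 Proof of Theorem 3

**Collinear agents achieve the sum.** We first show that $V_*(S)\ge\sum_kv_k$ for distinct distributions on a line through $q$. If some $p_k=q$, then $\kappa_*=1$ and the claim holds. Agents with $v_k=0$ can be discarded, and the claim is trivial if none remain. So let $p_k=q+t_k\nu$ have positive entries, with $t_k$ distinct and nonzero.

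Put $\alpha=\min_i\nu(i)/q(i)<0$ and $\beta=\max_i\nu(i)/q(i)>0$. The matrix $X=H(q)^{-1/2}H(\nu)H(q)^{-1/2}$ has spectrum in $[\alpha,\beta]$, and

$$
H(q)^{1/2}H(p_k)^{-1}H(q)^{1/2}=(\mathrm{Id}+t_kX)^{-1}.\tag{8}
$$

The function $1+t_kx$ is positive on $[\alpha,\beta]$, and the ratio of its larger to its smaller endpoint value is $e^{d_k}$. Substitute

$$
x=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4\Big(z+\frac1z\Big),\qquad\text{so that}\qquad\frac{x-\alpha}{x-\beta}=\Big(\frac{1+z}{1-z}\Big)^2 .
$$

The point $x=-1/t_k$ corresponds to a real $z_k$ with $0<|z_k|<1$. The last identity gives $e^{d_k/2}=\frac{1+|z_k|}{1-|z_k|}$, so $|z_k|=e^{-v_k}$. Let

$$
B(z)=\prod_k\frac{z-z_k}{1-z_kz},\qquad C=\frac12\Big(B+\frac1B\Big).
$$

Since $B(1/z)=1/B(z)$, the function $C$ is a real rational function of $x$. It has three properties:

- Its only poles are simple poles at the points $-1/t_k$.
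- On $[\alpha,\beta]$ we have $|z|=1$, so $|C|\le1$.
- At $x=\infty$ we have $z=0$, so $|C(\infty)|=\cosh\sum_kv_k$.

Partial fractions now give real $a_k$ with

$$
1-\frac{C(x)}{C(\infty)}=\sum_k\frac{a_k}{1+t_kx}.
$$

On $[\alpha,\beta]$ this function lies in $[1-\eta,1+\eta]$, where $\eta=\operatorname{sech}\sum_kv_k$. By (8), the weights $a_k/(1-\eta)$ satisfy (4) with $\Lambda=\frac{1+\eta}{1-\eta}$. Thus $V_*(S)\ge\sum_kv_k$.

**One agent.** The previous step gives $V_*(\{k\})\ge v_k=\mathcal V(e^{d_k})$. For the converse, take scalar class Hessians $h\in(0,\infty)^I$. Then (4) reads

$$
1\le\sum_{k\in S}a_k\frac{\langle q,h\rangle}{\langle p_k,h\rangle}\le\Lambda.\tag{9}
$$

For $S=\{k\}$, let $h$ tend to each coordinate vector in turn. This gives $\Lambda\ge e^{d_k}$, and shows that no finite $\Lambda$ is feasible if $p_k$ misses a label. So $V_*(\{k\})=v_k$.

Both inequalities of the theorem now follow from Theorem 2, and the first step gives equality in the collinear case.

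**Equality on the left.** Let $d=\min_kd_k$, and choose $p_k$ proportional to $(q(1),\,e^dq(2),\,e^{d_k}q(3))$. Its distance from $q$ is $d_k$. As $h$ tends to the first and to the second coordinate vector, the sum in (9) tends to two numbers whose ratio is $e^d$. Hence $\kappa_*\ge e^d$, that is, $V_*\le\max_kv_k$. ∎

### A.8 Proof of Theorem 4

It suffices to show that $\kappa_*-1=\Theta(\varepsilon^m)$. All constants below depend only on $q$ and the $\nu_k$. Note that $1\le m\le N$.

**Upper bound.** Every polynomial of degree below $m$ that vanishes at all $\nu_k$ also vanishes at $0$. By linear algebra, there are weights $a_k$ with $\sum_ka_kP(\nu_k)=P(0)$ whenever $\deg P<m$.

The matrix $X(\nu)=H(q)^{-1/2}H(\nu)H(q)^{-1/2}$ is linear in $\nu$ and has norm at most $\max_i|\nu(i)|/q(i)$. The entries of $X(\nu)^j$ are homogeneous polynomials of degree $j$ in $\nu$. For small $\varepsilon$, the Neumann series therefore gives

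$$
\sum_ka_k\big(\mathrm{Id}+\varepsilon X(\nu_k)\big)^{-1}=\sum_{j\ge0}(-\varepsilon)^j\sum_ka_kX(\nu_k)^j=\mathrm{Id}+O(\varepsilon^m)
$$

in operator norm, uniformly over all Hessians. So $\kappa_*-1=O(\varepsilon^m)$.

**Lower bound.** Let $a$ be optimal in (4). Use the scalar Hessians $h_i=1+x(i)$, where $x\in q^\perp$ and $\|x\|_\infty\le\frac12$. By (9),

$$
g(x):=\sum_k\frac{a_k}{1+\varepsilon\langle\nu_k,x\rangle}-1\in[0,\kappa_*-1].
$$

Let $R(x)=\prod_k(1+\varepsilon\langle\nu_k,x\rangle)$. The polynomial $gR$ has degree at most $N$ and is $O(\kappa_*-1)$ on a fixed neighborhood of $0$ in $q^\perp$. By equivalence of norms, its coefficients are $O(\kappa_*-1)$. The Taylor coefficients of $1/R$ up to order $m$ are bounded. Hence those of $g$ up to order $m$ are $O(\kappa_*-1)$.

The pairing between $\mathbb H$ and $q^\perp$ is nondegenerate, so we can choose dual coordinates on the two spaces. For a multi-index $\alpha$, the coefficient of $x^\alpha$ in $g$ is

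$$
(-\varepsilon)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\sum_ka_k\nu_k^\alpha-\mathbf 1_{\alpha=0}.
$$

Thus every fixed polynomial $P$ of degree at most $m$ satisfies

$$
\Big|\sum_ka_kP(\nu_k)-P(0)\Big|=O\big(\varepsilon^{-m}(\kappa_*-1)\big).
$$

Choose $P$ with $P(0)=1$ and $P(\nu_k)=0$ for all $k$. Then $\kappa_*-1=\Omega(\varepsilon^m)$.

**Generic directions.** Polynomials of degree at most $j$ on $\mathbb H$ form a space of dimension $\binom{j+I-1}{I-1}$. If this is at most $N$, only the zero polynomial vanishes at $N$ generic points. If it exceeds $N$, the evaluations at $0,\nu_1,\dots,\nu_N$ are generically independent, so a suitable $P$ exists. ∎

### A.9 Proof of Corollary 5

Agent $k$'s utility depends only on $e_k$, so $e_k^*$ is dominant. By Theorem 3, the welfare of any effort profile is at most $\sum_k(Qv_k(e_k)-\mathrm{Cost}_k(e_k))$, with equality at $\mathbf e^*$. Since $\mathbf e^*$ maximizes this sum, it maximizes welfare. At $\mathbf e^*$ we have $V_*(S)=\sum_{k\in S}v_k$ for every coalition, with the convention $V_*(\emptyset)=0$. The remaining claims follow. ∎

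### A.10 Proofs of Example 1 and the Remarks

**Example 1.** Take $\phi_k(x)=q(k)(L+\mu-x)/(L\mu)$. The middle term of (2) becomes $((L+\mu)\mathrm{Id}-H(q))/(L\mu)$. On $[\mu,L]$ we have

$$
1\le\frac{x(L+\mu-x)}{L\mu}\le\frac{(L+\mu)^2}{4L\mu},
$$

which gives the upper bound.

For the lower bound, let $c=c'=(1,1)$ and $A_i=\operatorname{diag}(\mu,L)$ for all $i$. Let $A'_i=\operatorname{diag}(\mu,L)$ on a set of labels of mass $\frac12$, and $A'_i=\operatorname{diag}(L,\mu)$ on the rest. This pair is hidden from every agent, with $u(A)=1/\mu+1/L$ and $u(A')=4/(L+\mu)$. Apply Lemma 6(a).

**Remark 1.** Given an admissible tuple, consider the $|S|E+2$ vectors $c$, $y=A(q)^{-1}c$, and $z_{k,s}=A(p_k)^sc$ for $1\le s\le E$. Put $z_{k,0}=c$. Let $G$ be their Euclidean Gram matrix, and $G_i$ their Gram matrix for the form $A_i$. Then $\mu G\preceq G_i\preceq LG$. Testing the identities $A(p_k)z_{k,s-1}=z_{k,s}$ and $A(q)y=c$ against all these vectors gives linear equations in $G$ and the $G_i$.

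Conversely, any solution of these constraints has $G\succeq0$, because $\mu<L$. It also has $\ker G\subseteq\ker G_i$. It therefore defines an admissible tuple on the quotient by $\ker G$, in which the same identities hold. The moments and $u$ are entries of $G$. By Lemma 6(a), $\kappa_E$ is obtained by taking two such systems with equal moments and maximizing $u$ subject to $u'=1$.

For the claim about similarity constraints, note that Lemma 6(a) uses only direct sums, and that the instance in Lemma 7 is a direct sum restricted to a subspace.

**Remark 2.** Let $\kappa=\kappa_E(S)$, $\rho=e^{-V_E(S)}$, $s=4/(\sqrt\kappa+1)^2$ and $M(w)=\sum_k\phi_k(\nabla^2F_{p_k}(w))$. Following Polyak [1964], iterate

$$
w_{t+1}=w_t-sM(w_t)\nabla F_q(w_t)+\rho^2(w_t-w_{t-1}).
$$

Since $M$ is continuous and $\nabla F_q(w^*)=0$, the iteration map is differentiable at $(w^*,w^*)$. The eigenvalues of its derivative solve

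$$
z^2-(1+\rho^2-s\lambda)z+\rho^2=0,
$$

where $\lambda\in[1,\kappa]$ is an eigenvalue of $M(w^*)\nabla^2F_q(w^*)$. As $s\lambda\in[(1-\rho)^2,(1+\rho)^2]$, all roots have modulus $\rho$. If a map is differentiable at a fixed point and its derivative has spectral radius $\rho<1$, then its iterates converge locally with root-convergence factor at most $\rho$ [Ortega and Rheinboldt, 1970, §10.1].

**Remark 3.** Write $p_k=(\frac{1+t_k}2,\frac{1-t_k}2)$, so that $|t_k|=2\delta_k$. With $h=(1+x,1-x)$, the sum in (9) is $R(x)=\sum_ka_k/(1+t_kx)$. If all $a_k\ge0$, then for $|x|<1$,

$$
\Lambda\ge\frac{R(x)+R(-x)}2=\sum_k\frac{a_k}{1-t_k^2x^2}\ge\frac{R(0)}{1-4x^2\min_k\delta_k^2}.
$$

Use $R(0)\ge1$ and let $x\to1$. This gives $\Lambda\ge1/(1-4\min_k\delta_k^2)$. The claim follows from the identity $\mathcal V\big(\frac1{1-4\delta^2}\big)=2\operatorname{arccosh}\frac1{2\delta}$. ∎
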